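# Safe Source Stitching: One Memory State per Source

Claude

*Autonomous unpublished manuscript*

## Abstract

Frozen reinforcement learning policies are often reused under a risk requirement that arrives after training. Zero-update methods such as TRAM compare source scores at each state, but the stitched behavior can be riskier than every source. We ask which rules for combining source scores meet a convex reward–risk requirement in every MDP, and we determine all of them. Suppose the requirement is not a single linear inequality and the feature range is unknown. Then every safe rule carries unique mixture weights over the sources, together with a budget. A safe rule with $m$ memory states relies on at most $m$ sources, and this is sharp. In particular, every safe memoryless rule has a dictator. The obstruction persists with bounded features and with all successor features known in advance. For every non-affine convex risk, we construct problems with $n$ sources in which $m$ memory states secure a fraction $m/n$ of the available improvement, and essentially no more. For affine risks, one memory state suffices.

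## 1 Introduction

A library of trained policies is most useful when different members can be used in different places. Generalized policy improvement (GPI) [1] does this without retraining or a transition model. It reads the sources' action values at the current state, plays the best action, and is never worse than any source. TRAM, proposed by Chehade, Bedi, Chakraborty, Zhang and Zhu [2], extends this design to occupancy risks specified at deployment. Its authors observe that screening out risky sources does not certify the stitched policy. They bound the realized risk through a mismatch term that has to be measured separately. This raises a question: **which ways of stitching do certify the result?**

**Why repairing the score is not enough.** Natural repairs include local risk critics, state-dependent multipliers, local screens and randomized selection. Each of them still maps the current scores to an action distribution. We show that any such map with a nonlinear guarantee in all MDPs is a policy improvement step on one fixed source. Its guarantee would survive even if all the other sources reported arbitrary values.

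**Proposed approach.** We start from an arbitrary safe rule and study its worst-case outcome as a function of the source values. This function is concave, and a supporting hyperplane yields weights over the sources. A nonlinear requirement constrains at least two directions, which forces the weights to equal limiting action probabilities. The weights must therefore be stored in the rule's memory.

**Contributions.** **Characterization:** we give necessary and sufficient conditions for safety, covering randomized and history-dependent rules (Theorem 4.2, and Proposition A.1 for any feature range). **Memory:** we prove that $m$ memory states can support $m$ sources and no more (Theorem 4.4), and we identify all safe stationary memoryless rules (Corollary 4.5). **Performance:** we prove a sharp $m/n$ tradeoff with bounded features and two actions, for every non-affine convex risk (Theorem 4.6).

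## 2 Related Work

**Risk-aware transfer.** GPI has been extended to entropic utilities of the return [3] and to Lagrangians of constrained MDPs [4]. The first concerns return distributions, and the second bounds a scalarized value. TRAM [2] handles general occupancy risks, with additive risk terms in its bounds. These results analyze particular rules.

**Advantage constraints and budgets.** Lyapunov methods [5] and multi-objective safe policy improvement [6] restrict the advantage over one baseline at each state. Brahmanage and Kumar [7] carry a budget that is reduced by cost advantages. Ganzfried and Sandholm [8] characterize safe exploitation in repeated games through a related account of expected gains. The closest work is by Dima, Fischer, Heitzig and Oliver [9]. They meet a convex target by propagating barycentric weights over reference policies, together with a shifted target set. The sufficiency half of Theorem 4.2 is a discounted form of their mechanism.

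**Memory and impossibility.** With a known model, stationary policies attain every discounted occupancy [10]. Memory can be needed to aggregate different discount factors [11] or to distinguish environments [12]. Our lower bounds use one discount factor, and what must be remembered is the identity of a source. Heck et al. [13] show that model-based probabilistic shields cannot be both safe and maximally permissive.

**Positioning.** Our duality step follows the concave-envelope approach to martingale inequalities of Beiglböck and Nutz [14]. To our knowledge, the necessity and uniqueness of source weights, the dictatorship result and the memory bounds are new.

| Work | Reference policies | Guarantee | Covers all safe rules |
|---|---|---|---|
| GPI, Lagrangian GPI [1, 4] | many | one linear score | no |
| TRAM [2] | many | additive risk terms | no |
| Advantage constraints, budgets [5–7] | one per constraint | linear constraints | no |
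| Aspiration propagation [9] | many | convex target | no |
| This paper | many | convex target | yes, with sharp memory bounds |

## 3 Problem Formulation

### 3.1 Deployment Setting

**Instances.** Fix a discount $\gamma\in(0,1)$ and a convex feature range $\Phi\subseteq\mathbb R^k$. An *instance* is a finite MDP with an initial distribution, features $\phi(s,a)\in\Phi$, and deterministic stationary sources $\pi_1,\dots,\pi_n$. Action sets may depend on the state. Each $\pi_j$ is optimal for the reward $\mathbf 1\{a=\pi_j(s)\}$, so the source-optimality assumption of [2] holds.

The *outcome* of a policy is the mean feature under its normalized occupancy:
$$\Psi=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\phi(S_t,A_t).$$
The successor feature $\psi_j(s,a)$ is the outcome of playing $a$ at $s$ and then following $\pi_j$. Put $v_j(s)=\psi_j(s,\pi_j(s))$ and $x_j=\mathbb E\,v_j(S_0)$. We call $x=(x_1,\dots,x_n)$ the *cache*. For $\omega$ in the probability simplex $\Sigma_n$, write $\omega\cdot v=\sum_j\omega_jv_j$.

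**Requirements.** Write an outcome as $y=(y^0,y')$, where $y^0$ is the reward and $y'$ collects risk features such as hazard exposure. Up to normalization, the objective of [2] with a convex risk is
$$U(y)=y^0-c\,\rho(y'),\qquad c>0,$$
where $\rho$ is proper, convex and lower semicontinuous.

A *requirement* is a nonempty closed convex set $C\subseteq\mathbb R^k$. It is *nonlinear* if it is neither a half-space nor $\mathbb R^k$. One example is a reward floor combined with an exposure ceiling. Another is $\{U\ge\max_jU(x_j)-B\}$, for a non-affine $\rho$ and any finite allowance $B$.

**Rules.** The *table* at a state lists its actions, each source's action, and the vectors $\phi(a)$ and $\psi_j(a)$. It determines $v=(v_1,\dots,v_n)$. A *rule* $\kappa$ maps past tables, past actions and the current table to an action distribution. It may depend on $x$ and $C$. A procedure with internal randomness defines a rule through its conditional action probabilities.

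A rule has *$m$ memory states* if it is generated by an initial law on $[m]$ and kernels $\tau_t(a,q'\mid q,o)$. Here $q,q'\in[m]$ are the old and new memory, and $o$ is the current table. Access to the time $t$ is free. The rule is *memoryless* if $m=1$, and *stationary* if $\tau_t$ does not depend on $t$. GPI and TRAM are stationary and memoryless. So is the rule of [4] when its multiplier is recomputed at every state.

**Definition 3.1 (Safety and reliance).** A rule is *$C$-safe* if its outcome lies in $C$ in every instance with cache $x$. A safe rule *relies on* source $j$ if it can be driven out of $C$ by misreporting only $x_j$ and the entries $\psi_j$.

The case $\Phi=\mathbb R^k$ describes a rule that is not given a bound on the features, although each instance is finite and hence bounded. The GPI theorem holds in this generality.

### 3.2 Why Memoryless Scoring Fails at Deployment

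**Limitation 1: A linear score controls one direction.** GPI is safe for a half-space, and it relies on all $n$ sources. It does not control movement parallel to the boundary, along which reward and exposure can rise or fall together.

**Limitation 2: A source's value assumes its own continuation.** An action may be acceptable only because source $j$ would handle what follows. The next table does not show which source justified the action.

## 4 Safe Composition via Source Weights and Budgets

A direct remedy is to remember the current source and to record the effect of each departure from it. We call this record the *ledger*.

> **Algorithm 1: Ledger scoring**
>
> *Before deployment*
> 1. Choose $\omega^*\in\arg\max_{\omega\in\Sigma_n}U(\omega\cdot x)$. Set $Z_0=\omega^*\cdot x$ and draw $i_0\sim\omega^*$.
>
> *At deployment, for $t=0,1,\dots$*
>
> 2. For each action $a$ and source $j$, form $Z_t+\gamma^t\big(\psi_j(S_t,a)-v_{i_t}(S_t)\big)$.
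> 3. Let $Z_{t+1}$ be a candidate that maximizes $U$. Play its action, and let $i_{t+1}$ be its source.

For affine $U$, this is GPI. Its guarantee follows from the performance difference identity [15], in the spirit of [7–9].

**Proposition 4.1 (No mismatch term).** If $U(Z_0)$ is finite, Algorithm 1 satisfies $U(\Psi)\ge\mathbb E\,U(Z_t)\ge\max_{\omega}U(\omega\cdot x)$ for every $t$.

Our main results show that bookkeeping of this kind is unavoidable.

### 4.1 When and Why a Rule Is Safe

Let $\Phi=\mathbb R^k$. A *prefix* $g=o_0a_0\cdots o_{t-1}a_{t-1}$ is a sequence of tables and actions in which each action has positive probability under $\kappa$, given what precedes it. Its length is $|g|=t$, and $\varnothing$ is the empty prefix. Sums over actions include only actions of positive probability. Sums of sets are Minkowski sums.

**Theorem 4.2 (All safe rules).** Let $\Phi=\mathbb R^k$ and let $C$ be nonlinear. A rule $\kappa$ is $C$-safe if and only if there are weights $\omega(g)\in\Sigma_n$ and convex budgets $K(g)\ni0$ such that, for every prefix $g$ and table $o$,
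$$\omega(\varnothing)\cdot x+K(\varnothing)\subseteq C,\tag{4.1}$$
$$\sum_a\kappa(a\mid go)\big[\omega(goa)\cdot\psi(a)+\gamma K(goa)\big]\subseteq\omega(g)\cdot v+K(g).\tag{4.2}$$
The weights are uniquely determined by $\kappa$. If $\kappa$ is deterministic, each $\omega(g)$ is a vertex of $\Sigma_n$.

**Corollary 4.3 (Deterministic rules keep a ledger).** Under the same assumptions, a deterministic rule is $C$-safe if and only if each prefix can be assigned a source $i(g)$ so that the ledger
$$Z(\varnothing)=x_{i(\varnothing)},\qquad Z(goa)=Z(g)+\gamma^{|g|}\big(\psi_{i(goa)}(a)-v_{i(g)}\big)$$
lies in $C$ at every prefix.

**Proof mechanism and scope.** Proposition A.1 characterizes safety for a half-space under any convex $\Phi$. Applying it to every half-space containing $C$ characterizes safety for $C$. For a general range, the budget is a nonnegative affine function of the next source values, so a rule may bet its slack on the sources' prediction errors. On $\mathbb R^k$ such functions are constant, and Lemma B.1 shows that all directions share the same weights.

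### 4.2 Why Each Source Costs a Memory State

For a safe rule, let $J=\{j:\omega_j(g)>0\text{ for some prefix }g\}$.

**Theorem 4.4 (One memory state per source).** Let $\Phi=\mathbb R^k$, let $C$ be nonlinear, and let $\kappa$ be $C$-safe.

1. The rule relies on exactly the sources in $J$. It stays safe if all other sources are misreported simultaneously.
2. If $\kappa$ has $m$ memory states, then $|J|\le m$.
3. If some $x_j$ lies in $C$, then for every $m\le n$ there is a deterministic safe rule with $m$ memory states and $|J|=m$.

The set $J$ is fixed across all times, states and instances. A memoryless rule therefore cannot even rely on different sources at different times.

**Corollary 4.5 (Dictatorship).** Let $\Phi=\mathbb R^k$ and let $C$ be nonlinear. A stationary memoryless rule is $C$-safe if and only if there is a single source $j$ such that
$$\sum_a\kappa(a\mid o)\,\psi_j(a)-v_j\in(1-\gamma)(C-x_j)\quad\text{for every table }o.\tag{4.3}$$

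Condition (4.3) is the vector form of the Lyapunov condition with constant slack [5]. The corollary shows that this sufficient condition is also necessary, however large the library is.

### 4.3 Bounded Features and Globally Known Values

A known range permits some exceptions to Theorem 4.4. With reward and exposure in $[0,1]$, a memoryless rule can safely defer to any source that promises reward $1$ and exposure $0$. The next theorem shows that the cost of limited memory nevertheless remains. It also gives the policy more information: its kernels may depend on the state itself, and it may be designed with full knowledge of the family of MDPs.

**Theorem 4.6 (Sharp memory–improvement tradeoff).** Suppose $\rho$ is finite and not affine on some open segment $I$. For every $n$, $\gamma$ and $\varepsilon\in(0,1)$, there are $\Delta>0$ and a family of MDPs with the following properties.

- Rewards lie in $[0,1]$, risk features lie in $I$, and each state has at most two actions.
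- All members share their states, features, sources and complete successor features.
- From each of $n$ entry states $s_1,\dots,s_n$, all sources have the same occupancy in all members, with outcome $\bar x$.

Call $U(\Psi)-U(\bar x)$ the *gain*. For $1\le m\le n$:

1. Algorithm 1, and also a policy with $n$ memory states, gains $\Delta$ from every entry in every member. No policy gains more.
2. For every policy with $m$ memory states, there is a member in which it gains at most $\varepsilon\Delta$ from at least $n-m$ entries.
3. From a uniformly random entry, the best worst-case gain with $m$ memory states lies between $\frac mn\Delta$ and $\left(\frac mn+\varepsilon\right)\Delta$.

Consider the GPI inequality $U(\Psi)\ge\max_{j,a}U(\psi_j(s,a))$, required from every start $s$ without knowledge of the transitions. For affine $\rho$, GPI attains it with one memory state. For every risk covered by Theorem 4.6, exactly $n$ states are needed. The lower bound is part 2, and the upper bound stores the maximizing source at time zero and follows it. This covers the log-barrier and KL risks of [2].

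## 5 Worked Example

We evaluate the construction of Appendix C exactly, with $n=2$, $\gamma=0.9$ and features (reward, exposure). The requirement is reward at least $0.5$ and exposure at most $0.5$.

At entry $s_1$ there are two actions, *decline* and *accept*. Both sources decline and obtain $(0.5,0.5)$, so both pass a risk screen. Accepting leads to a random state where source $i$ plays a sign $\xi_i$, and only these signs are available. Playing sign $\sigma$ gives the overall outcome $(0.51,0.49)+\sigma(0.4,0.4)$. The following two laws for $\xi$ produce identical tables:

- Kernel A gives $(+,+),(-,+),(-,-)$ the probabilities $\frac12,\frac14,\frac14$.
- Kernel B gives $(+,+),(+,-),(-,+)$ the probabilities $\frac14,\frac14,\frac12$.

| Rule, started at $s_1$ | Kernel A | Kernel B |
|---|---|---|
| TRAM with any $c$; Lagrangian GPI with multiplier below 1 | (0.71, 0.69) | (0.91, 0.89) |
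| Lagrangian GPI with multiplier 1 and uniform ties | (0.61, 0.59) | (0.61, 0.59) |
| Lagrangian GPI with multiplier above 1 | (0.51, 0.49) | (0.31, 0.29) |
| Accept at $s_j$, remember $j$, follow source $j$ | (0.51, 0.49) | (0.51, 0.49) |

Only the last rule meets the requirement under both kernels, and it improves both coordinates. Entry $s_2$ exchanges the roles of the sources. Since $0.4/12>0.01$, Lemma C.1 shows that a memoryless policy meeting the requirement from both entries, throughout the family, must always decline at one of them.

## 6 Conclusion

We characterized the zero-update rules that certify a convex reward–risk requirement. GPI's ability to use a whole library without memory depends on linearity. Under a nonlinear requirement, each source that a rule relies on costs one memory state.

**Limitations.** We assume exact values and convex risks. The results of Sections 4.1 and 4.2 concern rules that see only tables and have no feature bound. Theorem 4.6 removes both restrictions, but it is a worst-case construction with $O(2^n)$ states, and its $\Delta$ depends on $\varepsilon$.

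# Appendix

## A Certificates for an Arbitrary Feature Range

### A.1 Basic Constructions

For a table $o$ and action $a$, put
$$z_j(o,a)=\gamma^{-1}\big(\psi_j(a)-(1-\gamma)\phi(a)\big).$$
By the Bellman equation, $z(o,a)$ is the conditional mean of $v$ at the next state. We use three constructions.

- **Fork.** For $v\in\Phi^n$, the instance $F(v)$ starts at a state with $n$ actions, where source $j$ plays action $j$. That action has feature $v_j$ and leads to an absorbing state with feature $v_j$. The cache is $v$, and every outcome is a convex combination of the $v_j$.
- **Mixture.** Take the disjoint union of two instances and mix their initial laws. The cache and the outcome of every rule mix in the same proportions.
- **Graft.** Given $o$, take for each action $a$ an instance $M_a$ with cache $z(o,a)$. Add a new initial state with the features and source actions of $o$, where action $a$ leads to the initial law of $M_a$. This state has table $o$.

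Grafting forks shows that any list with $\phi(a)\in\Phi$ and $z(o,a)\in\Phi^n$ for all $a$ is the table of some state.

For $z\in\Phi^n$, define
$$\Lambda(z)=\{v\in\Phi^n: z+\eta(z-v)\in\Phi^n\text{ for some }\eta>0\}.$$
This set is convex, and it carries every finitely supported law on $\Phi^n$ with mean $z$. Every segment from a point of $\Lambda(z)$ to $z$ extends beyond $z$ within $\Lambda(z)$. Hence $z$ lies in its relative interior [16, Theorem 6.4].

Set $z(\varnothing)=x$ and $z(goa)=z(o,a)$. A table *may follow* $g$ if its vector $v$ lies in $\Lambda(z(g))$. For general $\Phi$, prefixes are built only from such tables. For $\Phi=\mathbb R^k$, this is no restriction.

### A.2 Safety for a Half-Space

A *certificate* for $(w,h)\in\mathbb R^k\times\mathbb R$ assigns to each prefix a weight $\omega(g)\in\Sigma_n$ and an affine function $b_g$ that is nonnegative on $\Lambda(z(g))$. For every $o$ that may follow $g$, these must satisfy
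$$\langle w,\omega(\varnothing)\cdot x\rangle+b_\varnothing(x)\le h,\tag{A.1}$$
$$\sum_a\kappa(a\mid go)\big[\langle w,\omega(goa)\cdot\psi(a)\rangle+\gamma\, b_{goa}(z(o,a))\big]\le\langle w,\omega(g)\cdot v\rangle+b_g(v).\tag{A.2}$$

**Proposition A.1 (Half-space characterization).** For any convex $\Phi$, a rule satisfies $\langle w,\Psi\rangle\le h$ in every instance with cache $x$ if and only if it has a certificate for $(w,h)$.

*Proof.* With $\ell_g(v)=\langle w,\omega(g)\cdot v\rangle+b_g(v)$, inequality (A.2) reads
$$\sum_a\kappa(a\mid go)\big[(1-\gamma)\langle w,\phi(a)\rangle+\gamma\,\ell_{goa}(z(o,a))\big]\le\ell_g(v).\tag{A.3}$$

*Sufficiency.* Fix an instance. Let $G_t$ be the realized prefix of length $t$, and put
$$Y_t=(1-\gamma)\sum_{r<t}\gamma^r\langle w,\phi(S_r,A_r)\rangle+\gamma^t\ell_{G_t}(z(G_t)).$$
Given the past, $v(S_t)$ has mean $z(G_t)$. Since $\ell_{G_t}$ is affine, (A.3) gives $\mathbb EY_{t+1}\le\mathbb EY_t$. Also $Y_0\le h$. Finally, $b_{G_t}(z(G_t))\ge0$, and $z(G_t)$ is bounded in a finite instance. Hence $\langle w,\Psi\rangle\le\liminf_t\mathbb EY_t\le h$.

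*Necessity.* Let $P_g(v)$ be the supremum of $\langle w,\Psi\rangle$ for the continuation rule $\kappa(\cdot\mid g\,\cdot)$ over all instances with cache $v$. Mixtures show that $P_g$ is concave. Forks and grafts give, respectively,
$$P_g(v)\ge\min_j\langle w,v_j\rangle,\tag{A.4}$$
$$P_g(v)\ge\sum_a\kappa(a\mid go)\big[(1-\gamma)\langle w,\phi(a)\rangle+\gamma P_{goa}(z(o,a))\big].\tag{A.5}$$

By assumption, $P_\varnothing(x)\le h$. Suppose $P_g(z(g))$ is finite. For each $v\in\Lambda(z(g))$, the point $z(g)$ is a proper convex combination of $v$ and another point of $\Phi^n$. Concavity and (A.4) then make $P_g(v)$ finite. By (A.5), $P_{goa}(z(o,a))$ is finite too. By induction, every $P_g$ is finite on $\Lambda(z(g))$.

A finite concave function has a supergradient at each relative interior point of its domain [16, Theorem 23.4]. So there is an affine $\ell_g\ge P_g$ on $\Lambda(z(g))$ with equality at $z(g)$. Then (A.5) implies (A.3), and $\ell_\varnothing(x)\le h$.

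By (A.4), the convex set
$$\big\{(\ell_g(v)-\langle w,v_j\rangle)_{j\le n}:v\in\Lambda(z(g))\big\}$$
misses the open negative orthant. Separation gives $\omega(g)\in\Sigma_n$ whose inner product with every point of this set is nonnegative. Thus $b_g(v)=\ell_g(v)-\langle w,\omega(g)\cdot v\rangle$ is nonnegative on $\Lambda(z(g))$. ∎

### A.3 Proof of Proposition 4.1

The Bellman equation and induction on $T$ give
$$\mathbb EZ_T=(1-\gamma)\sum_{t<T}\gamma^t\,\mathbb E\phi(S_t,A_t)+\gamma^T\,\mathbb Ev_{i_T}(S_T),$$
so $\mathbb EZ_T\to\Psi$. Continuing with source $i_t$ leaves the ledger unchanged, so $U(Z_{t+1})\ge U(Z_t)$. Upper semicontinuity and Jensen's inequality yield
$$U(\Psi)\ge\limsup_T U(\mathbb EZ_T)\ge\mathbb EU(Z_t)\ge U(Z_0).\qquad∎$$

## B Characterization and Memory

Throughout this section, $\Phi=\mathbb R^k$ and $C$ is nonlinear. A nonnegative affine function on the whole space is constant, so we write $b(g)$ for $b_g$.

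Let $h(w)=\sup_{y\in C}\langle w,y\rangle$ and $W=\{w\ne0:h(w)<\infty\}$. Then $C$ is the intersection of the half-spaces $\{\langle w,y\rangle\le h(w)\}$ over $w\in W$. Since $C$ is nonlinear, $W$ contains vectors $w_1,w_2$ that are not positive multiples of each other. A certificate for $w$ means one for $(w,h(w))$.

### B.1 Weights Are Limiting Action Probabilities

**Lemma B.1.** Let $w,w'\in W$ not be positive multiples of each other, and let $(\omega,b)$ and $(\omega',b')$ be certificates for them. Put $u=w/\|w\|-w'/\|w'\|$. Let $o_R$ be the initial table of a fork with $v_j=Ru$ and all other $v_i$ fixed. Then, for every prefix $g$,
$$\omega(g)=\omega'(g),\qquad \omega_j(g)=\lim_{R\to\infty}\kappa(j\mid g\,o_R).$$

*Proof.* By Cauchy–Schwarz, $\langle w,u\rangle>0>\langle w',u\rangle$. At a fork, every source assigns value $v_i$ to action $i$. So (A.2) and $b\ge0$ give
$$\sum_i\kappa(i\mid go_R)\langle w,v_i\rangle\le\sum_i\omega_i(g)\langle w,v_i\rangle+b(g).$$
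Dividing by $R$ gives $\limsup_R\kappa(j\mid go_R)\le\omega_j(g)$. The same argument for $w'$ gives $\liminf_R\kappa(j\mid go_R)\ge\omega'_j(g)$. Hence $\omega'_j(g)\le\omega_j(g)$ for every $j$. Both vectors sum to one, so equality holds throughout. ∎

### B.2 Proofs of Theorem 4.2 and Corollary 4.3

*Necessity.* By Proposition A.1, each $w\in W$ has a certificate $(\omega^w,b^w)$. Each $w$ fails to be a positive multiple of at least one of $w_1,w_2$. By Lemma B.1, all the $\omega^w$ therefore equal one function $\omega$. Define
$$K(g)=\{y:\langle w,y\rangle\le b^w(g)\text{ for all }w\in W\}.$$
This set is convex and contains $0$. Taken over all $w\in W$, (A.1) gives (4.1), and (A.2) gives (4.2).

*Sufficiency.* For $w\in W$, put $b(g)=\sup_{y\in K(g)}\langle w,y\rangle\ge0$. Taking support functions in (4.1) and (4.2) gives (A.1) and (A.2). These inequalities also show, by induction, that each $b(g)$ is finite. Proposition A.1 gives $\langle w,\Psi\rangle\le h(w)$ for all $w\in W$, so $\Psi\in C$.

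*Uniqueness and vertices.* Given two systems of weights and budgets, use the first to build a certificate for $w_1$ and the second to build one for $w_2$. Lemma B.1 shows that the weights agree. For a deterministic rule, the limit in that lemma is $0$ or $1$.

*Corollary 4.3.* For a safe deterministic rule, write $\omega(g)=e_{i(g)}$. Induction using (4.1) and (4.2) gives $Z(g)+\gamma^{|g|}K(g)\subseteq C$, so $Z(g)\in C$. Conversely, suppose the ledger stays in $C$. Then $\omega(g)=e_{i(g)}$ and $K(g)=\gamma^{-|g|}(C-Z(g))$ satisfy the conditions of the theorem. ∎

### B.3 Proof of Theorem 4.4

Fix a certificate $(\omega,b)$ for $w_1$. Let $u$ be the vector of Lemma B.1 for $w_1,w_2$.

**Part 1.** Since the $b(g)$ are constants, the sufficiency proof of Proposition A.1 uses the cache and Bellman equations only for sources in $J$. Misreported tables are still tables, so (A.2) applies to them. This holds for every $w\in W$. Hence the rule stays safe when all sources outside $J$ are misreported.

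Now suppose $\omega_j(g)>0$. We first build an instance in which $g$ occurs. Start from the fork $F(z(g))$ and work backward along $g$. At a step $g'oa$, graft the current instance behind action $a$ of $o$, with forks behind the other actions. Then mix the result equally with $F(2z(g')-v)$, where $v$ belongs to $o$, so that the cache becomes $z(g')$. The final instance has cache $x$. It reaches the original fork with positive probability, and only through $g$.

Change the features on branch $j$ of that fork to $Ru$. The other sources' caches and earlier table entries do not change. Let source $j$ keep reporting its old cache and old earlier entries. The rule then behaves as before outside the fork. By Lemma B.1, it takes branch $j$ with probability tending to $\omega_j(g)>0$. Thus $\langle w_1,\Psi\rangle\to\infty$ as $R\to\infty$, and the rule relies on $j$.

**Part 2.** Let $L_t$ be the linear span of $\{\omega(g):|g|=t\}$.

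*Step 1: $\dim L_t\le m$.* Let $\beta(g)\in\Sigma_m$ be the conditional law of the memory after $g$. It is determined by $g$, the initial memory law and the kernels $\tau$. For $|g|=t$,
$$\kappa(a\mid go)=\sum_q\beta_q(g)\,\tau_t(a\mid q,o),$$
where the new memory has been summed out. Let $o^j_R$ be the fork table with $v_j=Ru$ and all other $v_i=0$. Choose a sequence $R\to\infty$ along which each $\tau_t(j\mid q,o^j_R)$ converges to a limit $T_{jq}$. Lemma B.1 gives $\omega(g)=T\beta(g)$ for all prefixes of length $t$. The matrix $T$ has $m$ columns, which proves the step.

*Step 2: a source with positive weight can be isolated.* Suppose $\omega_j(g)>0$, and choose $\hat u$ with $\langle w_1,\hat u\rangle=1$. Take a table $o$ with two actions, where source $j$ plays action 1 and all other sources play action 2. Set
$$\psi_j(1)=0,\qquad\psi_i(1)=R^2\hat u\ \ (i\ne j),\qquad\psi_i(2)=R\hat u\ \ (\text{all }i).$$
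Then $v_j=0$, and $v_i=R\hat u$ for $i\ne j$. With $p=\kappa(1\mid go)$, inequality (A.2) gives
$$p\,\big(1-\omega_j(go1)\big)R^2+(1-p)R\le\big(1-\omega_j(g)\big)R+b(g),$$
where the first term is absent if $p=0$. It follows that $p\ge\omega_j(g)-b(g)/R$, so $p$ stays bounded away from zero for large $R$. The same inequality then gives $1-\omega_j(go1)=O(1/R)$.

Thus $e_j$ is a limit of weights of prefixes of length $|g|+1$. Those prefixes give positive weight to $j$, so the argument can be repeated. Since subspaces are closed, $e_j\in L_t$ for every $t>|g|$.

For large $t$, the space $L_t$ therefore contains $e_j$ for all $j\in J$. Step 1 gives $|J|\le m$.

**Part 3.** Relabel the sources so that $x_1\in C$. Store a source $i\in[m]$, initially $1$. If some action $a$ and some $j\in[m]\setminus\{i\}$ satisfy
$$\psi_j(a)-v_i\in(1-\gamma)(C-x_1),$$
take the first such pair, play $a$ and store $j$. Otherwise follow source $i$. The ledger is always a convex combination of points of $C$, so the rule is safe by Corollary 4.3.

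For $2\le j\le m$, consider a first table with one action, with $\psi_1=\psi_j=0$ and all other entries outside $(1-\gamma)(C-x_1)$. This table moves the stored source to $j$. Uniqueness of the weights gives $J=[m]$. ∎

### B.4 Proof of Corollary 4.5

If the rule is safe, Theorem 4.4 gives $\omega\equiv e_j$ for a single $j$. Fix a table $o$, and let $d$ be the left side of (4.3). For $w\in W$, take a certificate and put $b_*=\inf_gb(g)\ge0$. By (A.2), $\langle w,d\rangle+\gamma b_*\le b(g)$ for every $g$. Taking the infimum and using (A.1),
$$\langle w,d\rangle\le(1-\gamma)b_*\le(1-\gamma)\big(h(w)-\langle w,x_j\rangle\big).$$
This holds for all $w\in W$, which proves (4.3).

Conversely, (4.3) at a table with one action gives $x_j\in C$. Then $\omega\equiv e_j$ and $K\equiv C-x_j$ satisfy Theorem 4.2. ∎

## C The Bounded Construction

### C.1 A Family with Identical Tables

Fix vectors $\bar x,y,u$. The states are the entries $s_1,\dots,s_n$, one state for each $\xi\in\{\pm1\}^n$, and three absorbing states with features $\bar x$ and $y\pm u/\gamma$.

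- At $s_j$, the action *decline* has feature $\bar x$ and leads to the matching absorbing state. All sources decline.
- At $s_j$, the action *accept* has feature $y$ and leads to a state $\xi$ drawn from a law $\nu_j$.
- At $\xi$, the actions are the signs occurring in $\xi$, and source $i$ plays $\xi_i$. Sign $\sigma$ has feature $y+\sigma u/\gamma$ and leads to the matching absorbing state.

A member of the family is a choice of $\nu_j\in N_j$ for each $j$, where
$$N_j=\{\nu:\ \mathbb E_\nu\xi_j=0,\ \ \mathbb E_\nu\xi_i=\tfrac12\text{ for all }i\ne j\}.$$
In every member, $\psi_j(s_j,\text{accept})=y$ and $\psi_i(s_j,\text{accept})=y+u/2$ for $i\ne j$. No other table entry involves the $\nu_j$, and neither does any source occupancy from an entry state.

Fix a policy with $m$ memory states. Let $p_j$ be its probability of accepting when started at $s_j$. If $p_j>0$, let $\beta_j$ be its memory law after accepting; otherwise choose $\beta_j$ arbitrarily. Let $H_q(\xi)$ be the mean sign it plays at time 1 in state $\xi$ with memory $q$, and put
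$$f_j=\sum_{q=1}^m\beta_{jq}H_q.$$
Then $|f_j|\le1$ and $f_j(\mathbf 1)=1$. The outcome from $s_j$ is
$$\bar x+p_j(y-\bar x)+p_j\theta_ju,\qquad\theta_j=\mathbb E_{\nu_j}f_j.\tag{C.1}$$

**Lemma C.1 (At most $m$ sources can be tracked).** Let $\mathcal T$ be the set of $j$ such that $|\mathbb E_\nu f_j|<1/12$ for all $\nu\in N_j$. Then $|\mathcal T|\le m$.

*Proof.* Fix $j\in\mathcal T$. We show that $\xi_jf_j(\xi)>0$ for every $\xi$.

Suppose $\xi_j=-1$. Let $\xi'$ be $\xi$ with every coordinate except $j$ negated. The law
$$\tfrac12\delta_{\mathbf 1}+\tfrac14\delta_\xi+\tfrac14\delta_{\xi'}\tag{C.2}$$
belongs to $N_j$. Hence $\frac12+\frac14\big(f_j(\xi)+f_j(\xi')\big)<\frac1{12}$. Since $f_j(\xi')\ge-1$, we get $f_j(\xi)<-\frac23$.

Suppose $\xi_j=1$. The law $\frac14(\delta_\xi+\delta_{-\xi}+\delta_{\mathbf 1}+\delta_{\mathbf 1-2e_j})$ belongs to $N_j$. The first case applies to $-\xi$ and to $\mathbf 1-2e_j$, so
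$$f_j(\xi)>-\tfrac13-1+\tfrac23+\tfrac23=0.$$

Now take a combination $\sum_{j\in\mathcal T}\alpha_jf_j$ with some $\alpha_j\ne0$. It is positive at any $\xi$ that has $\xi_j=\operatorname{sign}\alpha_j$ whenever $\alpha_j\ne0$. So the functions $f_j$ with $j\in\mathcal T$ are linearly independent. They lie in the span of $H_1,\dots,H_m$, so $|\mathcal T|\le m$. ∎

**Lemma C.2 (Errors cannot always cancel).** Let $\bar p=\frac1n\sum_jp_j$. In some member,
$$\Big|\frac1n\sum_jp_j\theta_j\Big|\ge\frac1{36}\Big(\bar p-\frac mn\Big).$$

*Proof.* Let $\theta_j^+$ and $\theta_j^-$ be the maximum and minimum of $\mathbb E_\nu f_j$ over the compact set $N_j$. The law (C.2) shows that $\theta_j^+\ge0$. Therefore
$$2\theta_j^+-\theta_j^-\ge\max\{\theta_j^+,-\theta_j^-\}.$$
The right side is nonnegative for all $j$, and at least $1/12$ for $j\notin\mathcal T$.

Put $A^\pm=\frac1n\sum_jp_j\theta_j^\pm$. Each of these two values is attained by a member. By Lemma C.1,
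$$2A^+-A^-\ge\frac1{12n}\sum_{j\notin\mathcal T}p_j\ge\frac1{12}\Big(\bar p-\frac mn\Big).$$
The left side is at most $3\max\{|A^+|,|A^-|\}$. ∎

### C.2 Proof of Theorem 4.6

**Choice of parameters.** Parametrize $I$ as $\zeta+td$, and let $r(t)=\rho(\zeta+td)$. Since $r$ is convex and not affine, $r(t)-\lambda t$ attains its minimum for all $\lambda$ in some nondegenerate interval. The minimizer sets for different $\lambda$ are intervals with disjoint interiors. So for some $\lambda$ the minimizer is unique. Shift $\zeta$ so that this minimizer is $t=0$. Then
$$D(t)=r(t)-r(0)-\lambda t$$
is convex, vanishes at $0$ and is positive elsewhere. In particular, it increases with $|t|$ on each side of $0$.

Choose $\alpha>0$ such that $\zeta\pm(\alpha/\gamma)d\in I$ and $\alpha c|\lambda|/\gamma\le\frac14$. Set
$$\Delta=\min\Big\{\tfrac14,\ cD\big(\tfrac{\alpha\varepsilon}{36}\big),\ cD\big(-\tfrac{\alpha\varepsilon}{36}\big)\Big\},$$
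$$\bar x=(\tfrac12,\zeta),\qquad y=(\tfrac12+\Delta,\zeta),\qquad u=\alpha(c\lambda,d).$$
All features lie in the stated ranges. For $p\in[0,1]$ and $|\theta|\le1$,
$$U\big(\bar x+p(y-\bar x)+\theta u\big)-U(\bar x)=p\Delta-cD(\alpha\theta).\tag{C.3}$$
This gain is at most $p\Delta$, and it is nonpositive when $|\theta|\ge\varepsilon/36$.

**Part 1.** Every policy has an outcome of the form in (C.3), so no policy gains more than $\Delta$. Accepting at $s_j$, storing $j$ and following source $j$ gives outcome $y$ with $n$ memory states. In Algorithm 1, $y$ is a candidate for $Z_1$, so Proposition 4.1 gives gain $\Delta$.

**Part 2.** For each $j\notin\mathcal T$, choose $\nu_j$ with $|\theta_j|\ge1/12$. By Lemma C.1, there are at least $n-m$ such entries. If $p_j<\varepsilon$, then (C.1) and (C.3) bound the gain from $s_j$ by $\varepsilon\Delta$. Otherwise $|p_j\theta_j|\ge\varepsilon/12$, and the gain is nonpositive.

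**Part 3.** From a uniform entry, (C.3) applies with $p=\bar p$ and $\theta=\frac1n\sum_jp_j\theta_j$. If $\bar p<m/n+\varepsilon$, the gain is at most $(m/n+\varepsilon)\Delta$. Otherwise Lemma C.2 gives a member with $|\theta|\ge\varepsilon/36$, where the gain is nonpositive.

For the lower bound, accept only at $s_1,\dots,s_m$, store the index, and follow that source. This policy has $\bar p=m/n$ and $\theta=0$ in every member, so it gains $\frac mn\Delta$. ∎
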